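# The price of order preservation and uniqueness in 2-monotone outer approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent lower probability may have many undominated 2-monotone outer approximations. We ask whether an approximation can be assigned to each model so that more informative models receive more informative approximations. On large spaces this forces an almost total loss of information in the worst case. For every $\eta>0$ and all large $n$, every such rule on $n$ points sends some model whose imprecision is $O_\eta(n^{-1/4})$ on every event to a capacity whose mean imprecision is at least $1-\eta$.

The obstruction has a sharp quantitative form. If the maximal imprecision may grow by a factor $K\geq 2$, the least achievable violation of the order, relative to the imprecision of the model, is of order $1/K$ once $n$ exceeds a constant times $K^4$. We also prove that every family of 2-monotone capacities that provides a best outer approximation of each model has a worst-case factor of at least $n/3$. Probability intervals are therefore optimal among these families up to a factor $3/2$. An explicit order-preserving rule achieves $O(\sqrt{n\log n})$.

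**Keywords:** Coherent lower probabilities, 2-monotonicity, outer approximations, loss of information, probability intervals, total variation distance.

## 1 Introduction

Coherent lower probabilities [17] describe partial knowledge about a probability measure. Those that are 2-monotone are much easier to use: their extreme points are known explicitly [16], and their lower expectations are Choquet integrals. This makes it attractive to replace a coherent model by a 2-monotone one that claims no more than the original, called an *outer approximation*.

Bronevich and Augustin [2] characterized the undominated outer approximations. Montes, Miranda and Vicig [14] obtained some of them by minimizing a distance due to Baroni and Vicig [1]. They found that the solution need not be unique, but that it becomes unique within three subfamilies: probability intervals, pari mutuel models and $\epsilon$-contamination models. Among the problems they left for future work were how much information is lost, and how one approximation should be chosen. Later papers treat belief functions [15] and compare a number of selection criteria [13].

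We study the two problems together, and for all selection procedures at once. Consider the application proposed in [1, 14], where a sender holds a coherent model and a receiver accepts only 2-monotone ones. If the sender becomes better informed, no bound held by the receiver should get worse. The three subfamilies above guarantee this, but they look only at singletons and may discard a great deal. The linear programming solution discards little, but offers no such guarantee. One would hope for a procedure with both virtues.

We show that on large spaces there is none. Write $n$ for the number of points, and measure a procedure by the worst-case factor by which it increases the maximal imprecision. Our results give the following picture.

| Requirement on the procedure | Best worst-case factor |
|---|---|
| None | at most $2$ |
| Order violated by at most $\gamma$ times the imprecision, for small $\gamma$ and $n\geq C\gamma^{-4}$ | $\Theta(1/\gamma)$ |
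| Order preserved exactly | between $cn^{1/4}$ and $O(\sqrt{n\log n})$ |
| Best approximation within a fixed family | between $n/3$ and $n/2$ |

Here $c$ and $C$ are absolute constants. The lower bound in the third row comes from a stronger statement: every order-preserving procedure turns some almost precise model into an almost vacuous one. We know of no earlier lower bound on the loss that applies to all order-preserving procedures, or to all families.

The closest ideas outside imprecise probability come from convex body chasing [3, 9], where a point must be kept inside a shrinking convex set. From its lower bounds we borrow the observation that $T$ nearly orthogonal unit steps produce a displacement of only $\sqrt T$. Those arguments follow one point along one adversarial sequence of sets. They do not apply here, because along a single sequence our problem can be solved with a constant factor (Remark 2). Our proof uses a random tree of credal sets.

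Section 2 fixes the notation. Section 3 contains the main theorem and an explicit order-preserving rule, and Section 4 gives the sharp trade-off. Families with best approximations are the subject of Section 5. Section 6 compares other approaches, and Section 7 concludes. The proofs and auxiliary lemmas are in the Appendix.

## 2 Preliminary concepts

Let $\mathcal X$ be a set with $n\geq2$ elements. We identify a probability measure with its mass function in $\mathbb R^{\mathcal X}$. A *coherent lower probability* $\underline P$ is the lower envelope, on all events, of a non-empty set of probability measures. Its conjugate is $\overline P(A)=1-\underline P(A^c)$, and its credal set is $\mathcal M(\underline P)=\{P:P\geq\underline P\}$. Thus $\underline P_1\leq\underline P_2$ means that $\underline P_2$ is at least as informative as $\underline P_1$.

A set function $U$ is *submodular* if $U(A\cup B)+U(A\cap B)\leq U(A)+U(B)$ for all $A,B$. A coherent $\underline Q$ is *2-monotone* if $\overline Q$ is submodular. The conjugates of the 2-monotone capacities are exactly the increasing submodular functions with $U(\emptyset)=0$ and $U(\mathcal X)=1$ [16]. We call $\underline Q$ an *outer approximation* of $\underline P$ if $\underline Q\leq\underline P$. It is *undominated* in a family if no other outer approximation in that family lies above it.

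Any submodular $G\geq\overline P$ yields the conjugate $G^\circ$ of a 2-monotone outer approximation (Lemma 7), by

$$G^\circ(\emptyset)=0,\qquad G^\circ(A)=\min\Big\{1,\ \min_{B\supseteq A}G(B)\Big\}\quad(A\neq\emptyset).\tag{1}$$

**Definition 1.** *The maximal imprecision and the mean imprecision of $\underline P$ are*

$$\delta(\underline P)=\max_{A\subseteq\mathcal X}\big(\overline P(A)-\underline P(A)\big),\qquad w(\underline P)=2^{-n}\sum_{A\subseteq\mathcal X}\big(\overline P(A)-\underline P(A)\big).$$

The first is the diameter, in the total variation distance $\frac12\|P-P'\|_1$, of any set with lower envelope $\underline P$. The second determines the distance minimized in [14], since

$$d(\underline P,\underline Q):=\sum_{A\subseteq\mathcal X}\big(\underline P(A)-\underline Q(A)\big)=2^{n-1}\big(w(\underline Q)-w(\underline P)\big).\tag{2}$$

Let $w^*(\underline P)$ be the least mean imprecision of a 2-monotone outer approximation of $\underline P$. The next lemma combines a sampling inequality of Feige, Mirrokni and Vondrák [8] with the total variation neighbourhoods of robust statistics [12].

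**Lemma 1.** *If $\underline Q$ is 2-monotone, then $\delta(\underline Q)/2\leq w(\underline Q)\leq\delta(\underline Q)$. Every coherent $\underline P$ has a 2-monotone outer approximation with $\delta(\underline Q)\leq2\delta(\underline P)$. Consequently $\delta(\underline P)/2\leq w^*(\underline P)\leq2\delta(\underline P)$.*

**Definition 2.** *A rule on $\mathcal X$ is a map $R$ that assigns a 2-monotone outer approximation $R(\underline P)$ to every coherent $\underline P$. Its loss factor $K(R)$ is the least $K$ such that $\delta(R(\underline P))\leq K\delta(\underline P)$ for all $\underline P$, and is $\infty$ if there is none.*

We do not assume that a rule is continuous, symmetric or computable, nor that its values are undominated. By Lemma 1, the least $K$ such that $w(R(\underline P))\leq Kw^*(\underline P)$ for all $\underline P$ lies between $K(R)/4$ and $2K(R)$. So the loss factor also compares the rule with the linear programming solution of [14].

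**Definition 3.** *A rule is order-preserving if $\underline P_1\leq\underline P_2$ implies $R(\underline P_1)\leq R(\underline P_2)$. The retraction of a rule at $\underline P$ is*

$$r_R(\underline P)=\sup\big\{R(\underline P_1)(A)-R(\underline P_2)(A):\ \underline P\leq\underline P_1\leq\underline P_2,\ A\subseteq\mathcal X\big\}\in[0,1].$$

*Its retraction factor $\gamma(R)$ is the least $\gamma$ such that $r_R(\underline P)\leq\gamma\,\delta(\underline P)$ for all $\underline P$, and is $\infty$ if there is none.*

The retraction is the largest amount by which a reported lower probability may drop when an agent who knows at least $\underline P$ learns more. It vanishes identically exactly when the rule is order-preserving.

## 3 Order-preserving approximations

It is easy to see that order preservation has some cost.

**Example 1.** Let $n\geq4$, and suppose that an order-preserving rule leaves every 2-monotone capacity unchanged. Then $R(\underline P)$ lies above every 2-monotone outer approximation of $\underline P$. Their pointwise maximum is $\underline P$ [14, Proposition 3], so $R(\underline P)=\underline P$. This is impossible, because not every coherent $\underline P$ is 2-monotone. In particular, no rule with undominated values is order-preserving. ♦

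The question is whether a moderate amount of extra imprecision removes the conflict. Our main theorem shows that it does not.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C_\eta\geq1$ with the following property. Let $R$ be any rule on $n$ points, and let $C_\eta n^{-1/4}\leq\varepsilon\leq1$. Then there is a coherent lower probability $\underline P$ with $\delta(\underline P)\leq\varepsilon$ and*

$$w(R(\underline P))+\frac{C_\eta}{\varepsilon^2}\,r_R(\underline P)\ \geq\ 1-\eta.\tag{3}$$

The proof starts from a uniformly random event and passes through about $\varepsilon^{-2}$ successively smaller credal sets. At each step, randomly chosen blocks of points are made jointly more or less likely to belong to the event. By 2-monotonicity, this cannot increase its expected upper probability under the approximation. We then shrink the credal set in the direction that favours the modified event, which costs at most one retraction.

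The smaller credal set carries no record of the blocks just used. Given that set and an auxiliary position vector, the points of the event are therefore independent again, and the step can be repeated. At the end a single probability measure remains, and it gives the event an expected probability close to 1.

**Corollary 3.** *Let $\eta\in(0,1)$ and $n\geq C_\eta^4$. For every order-preserving rule $R$ on $n$ points there is a coherent $\underline P$ such that*

$$\delta(\underline P)\leq C_\eta n^{-1/4}\qquad\text{and}\qquad w(R(\underline P))\geq1-\eta.$$

*Moreover, there is an absolute constant $c>0$ such that $K(R)\geq cn^{1/4}$ for every $n$ and every order-preserving rule on $n$ points.*

The model in this corollary is easy to approximate on its own. Put $\varepsilon=C_\eta n^{-1/4}$. By Lemma 1 and Eq. (2), its optimal approximation is at distance at most $2\varepsilon\cdot2^{n-1}$. The rule returns one at distance at least $(1-\eta-\varepsilon)2^{n-1}$, while even the vacuous capacity is at distance less than $2^{n-1}$.

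**Remark 1.** On an infinite space $\mathcal Y$, for every $\eta\in(0,1)$, every order-preserving rule $R$ sends some model with $\delta\leq\eta$ to one with $\delta\geq1-\eta$. Here $\delta$ is defined as a supremum. To see this, take a large finite $\mathcal X\subset\mathcal Y$ and a map $\pi:\mathcal Y\to\mathcal X$ that fixes $\mathcal X$ pointwise. Extend a model on $\mathcal X$ by $\underline P'(B)=\underline P(B\cap\mathcal X)$. Then $A\mapsto R(\underline P')(\pi^{-1}(A))$ defines an order-preserving rule on $\mathcal X$, and Corollary 3 applies. ♦

On finite spaces, order preservation is compatible with a sublinear loss factor. Put $L=\sqrt{6n\ln n}$ and $[s]_L=\max\{-L,\min\{L,s\}\}$. Let $S$ be a sum of $n$ independent uniform signs, and let $\alpha=n/\mathbb E(S[S]_L)$. Define

$$G_{\underline P}(A)=\frac12+\frac1{2^n}\sum_{B\subseteq\mathcal X}\Big(2L+\alpha\big[\,n-2|A\triangle B|\,\big]_L\Big)\Big(\overline P(B)-\frac12\Big)+\frac{8|A||A^c|}{n^2}\,\delta(\underline P).\tag{4}$$

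**Proposition 4.** *The function $G_{\underline P}$ is submodular and dominates $\overline P$. The rule whose value at $\underline P$ has conjugate $G_{\underline P}^\circ$ is order-preserving, and its loss factor is at most $4\sqrt{6n\ln n}+4$.*

The sum in Eq. (4) is a truncated discrete version of the integral formula for the Steiner point. The use of concentration to control it is in the spirit of [3, Section 3].

## 4 The trade-off between imprecision and retraction

Since exact order preservation is so expensive, it is natural to tolerate small retractions. Let

$$\gamma_n(K)=\inf\{\gamma(R):R\text{ is a rule on }n\text{ points with }K(R)\leq K\}.$$

On large spaces we can determine this quantity up to absolute constants.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for every $K\geq2$:*

*(a) $\gamma_n(K)\leq144/K$ for every $n$;*

*(b) $\gamma_n(K)\geq c/K$ for every $n\geq CK^4$.*

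The rule behind part (a) has a simple form. Its upper probability on non-empty events is $\min\{1,\nu(A)+\lambda\rho\}$, where $\nu$ is a measure and $\rho$ a number, both depending on the model, and $\lambda$ depends only on $K$. For large $K$, we obtain $\nu$ and $\rho$ from the smallest ball containing the credal set, after the classical embedding of $\ell_1$ distances as squared Hilbert distances [7]. Part (b) shows that, on large spaces, using arbitrary 2-monotone capacities improves on this rule by at most a constant factor.

Part (a) also shows that the power $\varepsilon^{-2}$ in Eq. (3) cannot be lowered. For a small fixed $a>0$ and $\varepsilon\leq a/2$, the rule with $K=a/\varepsilon$ has $w(R(\underline P))\leq a$ and $r_R(\underline P)\leq144\varepsilon^2/a$ whenever $\delta(\underline P)\leq\varepsilon$.

## 5 Particular cases: families with best approximations

The uniqueness results in [14, Section 4] are instances of the following property.

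**Definition 4.** *A family $\mathcal C$ of 2-monotone capacities on $\mathcal X$ has best approximations if every coherent $\underline P$ has a greatest outer approximation in $\mathcal C$. We denote it by $R_{\mathcal C}(\underline P)$.*

In a topologically closed family, every outer approximation lies below an undominated one. For such a family, Definition 4 says precisely that every model has a unique undominated outer approximation. The same notion underlies best abstractions in program analysis [5]. Clearly $R_{\mathcal C}$ is order-preserving.

Probability intervals [6], pari mutuel models and $\epsilon$-contamination models have best approximations, provided that the limiting values of their parameters are allowed [14, Propositions 5, 7 and 8]. One might look for a richer family that keeps this property and loses much less. In the worst case there is none.

**Theorem 6.** *If a family $\mathcal C$ of 2-monotone capacities on $n$ points has best approximations, then $K(R_{\mathcal C})\geq n/3$. For the family of probability intervals, $K(R_{\mathcal C})\leq\lfloor n/2\rfloor$.*

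The family is not assumed to be convex, closed or symmetric. Comparing with Proposition 4, we see that for large $n$ it is strictly more expensive to require best approximations within a family than to require order preservation.

## 6 Comparison with other approaches

### 6.1 Linear programming

A rule that selects a solution of the linear program in [14] has loss factor at most 4, by Lemma 1. By Theorem 5, its retraction factor is bounded below by an absolute constant for all large $n$, however ties are broken.

One might also try to make a choice by averaging undominated approximations. The next elementary example shows that the average can be dominated. It gives a negative answer to the convexity question raised in [14, Sections 2 and 3].

**Example 2.** Take $n=4$ and the coherent $\underline P$ of [14, Example 2], which equals $0.1$, $0.4$ and $0.6$ on events with one, two and three elements. Consider capacities that agree with $\underline P$ except on pairs. Such a capacity is 2-monotone exactly when each pair has value at least $0.2$, and the values of any two distinct overlapping pairs sum to at most $0.7$.

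For a partition $J$ of $\mathcal X$ into two pairs, let $\underline Q_J$ equal $0.4$ on those pairs and $0.3$ on the others. No value can be raised, so $\underline Q_J$ is undominated. The average of two distinct such capacities equals $0.35$ on four pairs and $0.3$ on two. It is dominated by the capacity equal to $0.35$ on every pair. ♦

### 6.2 Procedures with memory

A rule depends only on the current model, and not on how it was reached. This is essential to Theorem 2.

**Remark 2.** Suppose that $\underline P_1\leq\underline P_2\leq\cdots$ arrive one at a time. Store some $P\in\mathcal M(\underline P_1)$ and $e=\delta(\underline P_1)$, and report the upper probability $(P+2e)^\circ$. Whenever $\delta(\underline P_j)\leq e/2$, replace the stored pair by some $P'\in\mathcal M(\underline P_j)$ and $e'=\delta(\underline P_j)$.

Since $P'(A)+2e'\leq P(A)+2e$, no bound is ever retracted. The report at time $j$ has maximal imprecision at most $8\delta(\underline P_j)$. However, two agents with the same knowledge may now report different models. ♦

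### 6.3 Coherent lower previsions

An order-preserving rule for coherent lower previsions induces one for lower probabilities: take the natural extension, apply the rule, and restrict to events. Hence Corollary 3 also applies in the setting of [14, Section 6].

## 7 Conclusions

A method of 2-monotone outer approximation cannot simultaneously depend only on the current model, respect the information order, and keep almost precise models almost precise uniformly in the size of the space. Theorem 5 gives the exact order of the compromise between the last two requirements. Theorem 6 shows that the linear loss of probability intervals is shared by every family with best approximations.

Some questions remain open. First, we have not determined the best loss factor of an exactly order-preserving rule, which lies between $cn^{1/4}$ and $O(\sqrt{n\log n})$. Second, our lower bounds concern the worst case. The models in Theorem 2 are built from up to exponentially many probability measures, and the constant $C_\eta$ is large. Better rules may exist for models with few extreme points. Finally, the models in the proof of Theorem 6 may have very small imprecision. We do not know whether a linear loss must already occur when the imprecision is of order $1/n$.

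## Appendix: Proofs

**Lemma 7.** *If $G\geq\overline P$ is submodular, then $G^\circ$ is the conjugate of a 2-monotone outer approximation $\underline Q$ of $\underline P$. If moreover $G\leq P+t$ for a probability measure $P$ and some $t\geq0$, then $\delta(\underline Q)\leq2t$. Finally, $G_2\leq G_1+t$ with $t\geq0$ implies $G_2^\circ\leq G_1^\circ+t$.*

*Proof.* The function $H(A)=\min_{B\supseteq A}G(B)$ is increasing and dominates $\overline P$. It is submodular, as one sees by taking the union and the intersection of two minimizers.

The function $\min\{1,H\}$ is also submodular. The inequality for $A,B$ follows from monotonicity if $H(A)\geq1$ or $H(B)\geq1$, and from the submodularity of $H$ otherwise. Lowering the value at $\emptyset$ to 0 preserves both properties. This proves the first claim.

Since $G^\circ\leq G$, we have $\overline Q(A)-\underline Q(A)\leq G(A)+G(A^c)-1\leq2t$. The last claim is immediate from Eq. (1). □

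For $q\in[0,1]^{\mathcal X}$, let $\widetilde U(q)$ be the expectation of $U(A)$ when each point $a$ belongs to $A$ independently with probability $q_a$. This function is affine in each coordinate. The next lemma rests on its concavity in non-negative directions [4].

**Lemma 8.** *Let $U$ be submodular and $\chi:\mathcal X\to\{1,\dots,b\}$. Let $v\geq0$ and $q$ be vectors with $q\pm v\in[0,1]^{\mathcal X}$. For $\sigma\in\{-1,1\}^b$ put $q^\sigma_a=q_a+\sigma(\chi(a))v_a$. Then*

$$2^{-b}\sum_\sigma\widetilde U(q^\sigma)\leq\widetilde U(q).$$

*Proof.* The pure second derivatives of $\widetilde U$ vanish, and the mixed ones are non-positive by submodularity. Hence $\widetilde U$ is concave along every non-negative direction. Apply this to the restriction of $v$ to each set $\chi^{-1}(j)$, averaging over one sign at a time. □

**Proof of Lemma 1.** Let $U=\overline Q$, and let $\mathbf{\frac12}$ denote the constant vector. By conjugacy,

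$$\widetilde U(\mathbf{\tfrac12})=\frac{1+w(\underline Q)}2.\tag{5}$$

Apply Lemma 8 with $q=v=\mathbf{\frac12}$ and the two blocks $A,A^c$. It gives

$$\frac{1+w(\underline Q)}2\geq\frac{1+U(A)+U(A^c)}4=\frac{2+\overline Q(A)-\underline Q(A)}4.$$

Thus $w(\underline Q)\geq\delta(\underline Q)/2$, while $w\leq\delta$ is trivial.

For the second claim, apply Lemma 7 to $G=P+\delta(\underline P)$ with any $P\in\mathcal M(\underline P)$. The third follows because every outer approximation has $\delta(\underline Q)\geq\delta(\underline P)$. □

**Proof of Theorem 2.**

*Step 1: parameters.* Put $\kappa=\eta/20$, and choose $\beta>0$ so large that

$$\frac{\int_0^{2\pi}e^{\beta\cos\theta}\cos\theta\,d\theta}{\int_0^{2\pi}e^{\beta\cos\theta}\,d\theta}>1-\kappa.\tag{6}$$

For a vector of angles $x=(x_a)_{a\in\mathcal X}$, let $P_x$ be the probability measure with $P_x(\{a\})$ proportional to $e^{\beta\cos x_a}$. For a positive integer $T$, define

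$$b=\lceil T/\kappa^2\rceil,\qquad N=\Big\lceil\frac{2\pi\kappa T}{1/2-5\kappa}\Big\rceil,\qquad\omega=\frac{2\pi}N,$$

and assume that $n\geq bT$. Let $\Gamma$ be the group of the $N$ multiples of $\omega$ modulo $2\pi$, and let $x$ be uniform on $\Gamma^{\mathcal X}$.

There is $T_0$, depending only on $\eta$, such that for $T\geq T_0$,

$$\tfrac12-6\kappa\leq T\kappa\omega\leq\tfrac12-5\kappa,\qquad\omega\leq\kappa,\qquad T\omega^2\leq\kappa,\qquad\sqrt T\geq\frac1{2\kappa},\qquad(1+2T)e^{-3n}\leq\kappa,\tag{7}$$

and

$$\mu:=\mathbb E\sum_aP_x(\{a\})\cos x_a\geq1-\kappa.\tag{8}$$

Eq. (7) follows from the definitions and $n\geq T$. The sum in Eq. (8) is a ratio of two averages of $n$ independent bounded variables, with denominator at least $e^{-\beta}$. The means of these averages are normalized Riemann sums for the integrals in Eq. (6). Since $n$ and $N$ tend to infinity with $T$, Eq. (8) follows from Chebyshev's inequality. From now on $T\geq T_0$.

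*Step 2: a deterministic tree.* Its nodes are words $h=(\sigma_1,\dots,\sigma_t)$ with letters in $\{-1,1\}^b$, and its root is the empty word $o$. Let $s(\sigma)$ be the average of the entries of $\sigma$. Each node carries numbers $p_h\in\mathbb R$ and $\zeta_h\in\mathbb C$, starting from $p_o=\frac12$ and $\zeta_o=0$.

A node of length $t$ is *internal* if

$$t<T\qquad\text{and}\qquad|p_h-\tfrac12|+|\zeta_h|\leq\tfrac12-2\kappa.\tag{9}$$

Otherwise it is a *leaf*. An internal node has all $2^b$ children $h\sigma$, with

$$p_{h\sigma}=p_h+\kappa s(\sigma),\qquad\zeta_{h\sigma}=\zeta_h\cos\omega+\kappa\sin\omega+i\,s(\sigma)\,(\kappa\cos\omega-\zeta_h\sin\omega).\tag{10}$$

Define

$$m_h(\theta)=p_h+\operatorname{Re}(\zeta_he^{i\theta}),\qquad v(\theta)=\kappa(1-\sin\theta)=\kappa+\operatorname{Re}(i\kappa e^{i\theta}).$$

Then $0\leq v\leq2\kappa$. By Eq. (9), the functions $m_h\pm v$ take values in $[0,1]$ at every internal node.

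Let $\xi$ be a random sign with mean $s=s(\sigma)$. Then $\mathbb Ee^{-i\omega\xi}=\cos\omega-is\sin\omega$ and $\mathbb E(\xi e^{-i\omega\xi})=s\cos\omega-i\sin\omega$. Hence Eq. (10) gives

$$m_{h\sigma}(\theta)=\mathbb E\big[m_h(\theta-\omega\xi)+\xi\,v(\theta-\omega\xi)\big].\tag{11}$$

In particular, $m_h$ takes values in $[0,1]$ at every node, including the leaves. Its mean $p_h$ therefore lies in $[0,1]$, whence

$$\Big|\sum_{j=1}^ts(\sigma_j)\Big|\leq\frac1{2\kappa}\quad\text{at every node }(\sigma_1,\dots,\sigma_t).\tag{12}$$

*Step 3: a random descent.* Start at the root and choose uniformly random children until a leaf $H$ is reached. Let $\tau\leq T$ be its length. We claim that

$$\mathbb Ep_H=\tfrac12,\qquad\mathbb E\operatorname{Re}\zeta_H\geq\tfrac12-8\kappa.\tag{13}$$

A uniform letter satisfies $\mathbb Es(\sigma)=0$ and $\mathbb Es(\sigma)^2=1/b$. So $p$ is a martingale along the descent, with $\mathbb Ep_H=\frac12$ and $\mathbb E(p_H-\frac12)^2\leq\kappa^2T/b\leq\kappa^4$.

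Let $Y$ be the sum, along the descent, of the terms $i\,s(\sigma)(\kappa\cos\omega-\zeta_h\sin\omega)$. These are martingale differences of modulus at most $2\kappa|s(\sigma)|$. Thus $\mathbb EY=0$ and $\mathbb E|Y|^2\leq4\kappa^4$.

At an internal node $|\zeta_h|\leq\frac12$, so

$$|\zeta_h(\cos\omega-1)+\kappa(\sin\omega-\omega)|\leq\omega^2.$$

Summing Eq. (10) along the descent therefore gives

$$|\zeta_H-\kappa\omega\tau-Y|\leq T\omega^2\leq\kappa.\tag{14}$$

By Eqs. (7) and (14), $|\zeta_H|\leq\frac12-4\kappa+|Y|$. If $\tau<T$, the second condition in Eq. (9) fails at $H$, and so $|p_H-\frac12|+|Y|>2\kappa$. The left side has expectation at most $3\kappa^2$. Markov's inequality yields $\Pr(\tau<T)\leq2\kappa$. Using Eq. (14) again,

$$\mathbb E\operatorname{Re}\zeta_H\geq\kappa\omega\,\mathbb E\tau-\kappa\geq(1-2\kappa)(\tfrac12-6\kappa)-\kappa\geq\tfrac12-8\kappa.$$

*Step 4: random credal sets.* Independently of $x$, choose maps $\chi_1,\dots,\chi_T:\mathcal X\to\{1,\dots,b\}$ whose values are all independent and uniform. The underlying probability space is finite. For a node $h=(\sigma_1,\dots,\sigma_t)$ put

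$$D_a^h=\sum_{j=1}^t\sigma_j(\chi_j(a)),\qquad x_a^h=x_a+\omega D_a^h.$$

Let $\underline P_h$ be the lower envelope of the measures $P_{x^\ell}$, where $\ell$ runs over the leaves equal to or descending from $h$. Put $\underline P=\underline P_o$. We use three facts.

- (i) $\underline P\leq\underline P_h\leq\underline P_{h\sigma}$ for every internal node $h$.
- (ii) For fixed $h$, the vector $x^h$ is uniform on $\Gamma^{\mathcal X}$ and independent of $(\chi_1,\dots,\chi_T)$. Indeed, given these maps it is a translate of $x$.
- (iii) For fixed $h$ of length $t$, the model $\underline P_h$ is a function of $x^h$ and $\chi_{t+1},\dots,\chi_T$.

*Step 5: the model is almost precise.* Fix a leaf $\ell$ and signs $u\in\{-1,1\}^{\mathcal X}$. The variable $\sum_au_a(D_a^\ell-\mathbb ED_a^\ell)$ is a sum of at most $nT$ independent centred variables, each confined to an interval of length 2. By Hoeffding's inequality [11], it exceeds $3n\sqrt T$ with probability at most $e^{-9n/2}$.

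There are at most $2^{bT}\leq2^n$ leaves and $2^n$ choices of $u$. Moreover $|\mathbb ED_a^\ell|\leq\sqrt T$, by Eqs. (12) and (7). Hence, on an event $E$ of probability at least $1-e^{-3n}$,

$$\frac1n\sum_a|D_a^\ell|\leq4\sqrt T\quad\text{for every leaf }\ell.$$

The function $e^{\beta\cos\theta}$ is at least $e^{-\beta}$ and has Lipschitz constant at most $\beta e^\beta$. For positive vectors $f,g$, the $\ell_1$ distance between their normalizations is at most $2\|f-g\|_1/\|f\|_1$. As $\omega\leq1/(2\kappa T)$, on $E$ we obtain

$$\delta(\underline P)\leq\max_\ell\|P_{x^\ell}-P_x\|_1\leq8\beta e^{2\beta}\omega\sqrt T\leq\frac{C_1}{\sqrt T},\qquad C_1:=\frac{4\beta e^{2\beta}}\kappa.\tag{15}$$

*Step 6: the rule along the tree.* Let $U_h$ be the conjugate of $R(\underline P_h)$, and let $r=r_R(\underline P)$. By (i), $U_{h\sigma}\leq U_h+r$. Write $m_h(x^h)$ for the vector $(m_h(x_a^h))_a$, and define

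$$V(h)=\mathbb E\,\widetilde U_h\big(m_h(x^h)\big).$$

Let $h$ be internal, of length $t$. For a letter $\sigma$ put

$$\xi_a=\sigma(\chi_{t+1}(a)),\qquad q_a^\sigma=m_h(x_a^h)+\xi_av(x_a^h).$$

For every outcome, Lemma 8 gives

$$\widetilde U_h\big(m_h(x^h)\big)\geq2^{-b}\sum_\sigma\widetilde U_h(q^\sigma)\geq2^{-b}\sum_\sigma\widetilde U_{h\sigma}(q^\sigma)-r.\tag{16}$$

Now fix $\sigma$, and condition on $x^{h\sigma}$ and $\chi_{t+2},\dots,\chi_T$. By (iii), this determines $U_{h\sigma}$. By (ii), the signs $\xi_a$ remain independent, each with mean $s(\sigma)$.

Since $x_a^h=x_a^{h\sigma}-\omega\xi_a$, the coordinates of $q^\sigma$ are conditionally independent. By Eq. (11), their conditional means are $m_{h\sigma}(x_a^{h\sigma})$. As $\widetilde U_{h\sigma}$ is affine in each coordinate, it follows that $\mathbb E\,\widetilde U_{h\sigma}(q^\sigma)=V(h\sigma)$. Taking expectations in Eq. (16),

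$$V(h)\geq2^{-b}\sum_\sigma V(h\sigma)-\mathbb Er.\tag{17}$$

At a leaf $\ell$ we have $U_\ell\geq P_{x^\ell}$. By (ii),

$$V(\ell)\geq\mathbb E\sum_aP_x(\{a\})\,m_\ell(x_a)=p_\ell+\mu\operatorname{Re}\zeta_\ell,$$

where the sine term vanishes by the symmetry $x\mapsto-x$. Iterating Eq. (17) and using Eqs. (8) and (13), we get

$$V(o)\geq\tfrac12+(1-\kappa)(\tfrac12-8\kappa)-T\,\mathbb Er.$$

Since $m_o\equiv\frac12$, Eq. (5) turns this into

$$\mathbb E\big[w(R(\underline P))+2Tr\big]\geq1-17\kappa.$$

*Step 7: conclusion.* The variable in brackets is at most $1+2T$. By Eq. (7), the complement of $E$ contributes at most $\kappa$ to its expectation. Hence some outcome in $E$ satisfies $w(R(\underline P))+2Tr\geq1-\eta$, as well as Eq. (15).

Put $C_2=\max\{1,T_0,C_1^2\}$ and $C_\eta=4C_2/\kappa$. Given $\varepsilon$ as in the statement, take $T=\lceil C_2/\varepsilon^2\rceil$. Then $T\geq T_0$, $C_1/\sqrt T\leq\varepsilon$ and $2T\leq C_\eta/\varepsilon^2$. Finally,

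$$bT\leq\frac{2T^2}{\kappa^2}\leq\frac{8C_2^2}{\kappa^2\varepsilon^4}\leq\frac{C_\eta^4}{\varepsilon^4}\leq n,$$

as required in Step 1. □

**Proof of Corollary 3.** Apply Theorem 2 with $r_R=0$ and $\varepsilon=C_\eta n^{-1/4}$. For $\eta=\frac12$, this gives $K(R)\geq n^{1/4}/(2C_{1/2})$ when $n\geq C_{1/2}^4$. For smaller $n$, the same bound follows from $K(R)\geq1$. □

**Proof of Proposition 4.** Hoeffding's inequality gives $\Pr(|S|>L)\leq2n^{-3}$. Hence

$$\mathbb E(S[S]_L)\geq n-\frac2n\geq\frac n2,\qquad\mathbb E\big|S-[S]_L\big|\leq\frac2{n^2}.$$

Thus $0<\alpha\leq2$. The kernel $k(A,B)=2L+\alpha[\,n-2|A\triangle B|\,]_L$ is therefore non-negative, and its mean over a uniform $B$ is $2L$.

Represent $A$ and $B$ by sign vectors $x$ and $y$, equal to $1$ on the event and $-1$ outside it. Then $n-2|A\triangle B|=\langle x,y\rangle$. By symmetry among the coordinates,

$$\mathbb E_B\big(k(A,B)\,y_a\big)=\alpha x_a\,\frac{\mathbb E(S[S]_L)}n=x_a.$$

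A probability measure satisfies $P(B)-\frac12=\frac12\sum_aP(\{a\})y_a$. Therefore $\frac12+\mathbb E_B\big[k(A,B)(P(B)-\frac12)\big]=P(A)$.

Put $\delta=\delta(\underline P)$. For any $P\in\mathcal M(\underline P)$, write $\overline P=P+D$, so that $0\leq D\leq\delta$. Then

$$G_{\underline P}(A)=P(A)+\mathbb E_B\big[k(A,B)D(B)\big]+\frac{8\delta|A||A^c|}{n^2}.\tag{18}$$

It follows that $P\leq G_{\underline P}\leq P+(2L+2)\delta$. Since $P$ is arbitrary, $G_{\underline P}\geq\overline P$.

If the truncation is removed from $k$, the first two terms of Eq. (18) become affine in $x$. This changes their sum by at most $4\delta/n^2$. Thus, for distinct $a,a'\notin A$, they contribute at most $16\delta/n^2$ to

$$G_{\underline P}(A\cup\{a,a'\})-G_{\underline P}(A\cup\{a\})-G_{\underline P}(A\cup\{a'\})+G_{\underline P}(A).$$

The last term of Eq. (18) contributes exactly $-16\delta/n^2$. All these second differences are therefore non-positive, which is equivalent to submodularity.

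Finally, $\underline P_1\leq\underline P_2$ implies $\overline P_2\leq\overline P_1$ and $\delta(\underline P_2)\leq\delta(\underline P_1)$. As $k\geq0$, Eq. (4) gives $G_{\underline P_2}\leq G_{\underline P_1}$. Lemma 7 completes the proof. □

**Proof of Theorem 5.** (a) Suppose first that $2\leq K<48$. For each model choose $P\in\mathcal M(\underline P)$ and use $G=P+\delta(\underline P)$. The loss factor is at most 2. If $\underline P_1\leq\underline P_2$, then $G_2\leq\overline P_1+\delta(\underline P_1)\leq G_1+\delta(\underline P_1)$. By Lemma 7, the retraction factor is at most $1\leq144/K$.

Now let $K\geq48$ and $\lambda=K/8\geq6$. We work in $L^2(\mathcal X\times[0,1])$, with counting measure times Lebesgue measure. Let $\phi(P)$ be the indicator of $\{(a,t):t<P(\{a\})\}$. Then $\|\phi(P)-\phi(P')\|_2^2=\|P-P'\|_1$.

For a model $\underline P$, consider

$$f(z)=\max_{P\in\mathcal M(\underline P)}\|z-\phi(P)\|_2^2.$$

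This is the sum of $\|z\|_2^2$ and a continuous convex function. It therefore has a unique minimizer $z$, and its minimum $\rho$ satisfies

$$f(z')\geq\rho+\|z'-z\|_2^2\quad\text{for all }z'.\tag{19}$$

Evaluating $f$ at $\phi(P)$, with $P\in\mathcal M(\underline P)$, shows that $\rho\leq2\delta(\underline P)$. Truncating a function to $[0,1]$ does not increase $f$, so $0\leq z\leq1$. Put $\psi(u)=3u^2-2u^3$, and define

$$\nu(\{a\})=\int_0^1\psi(z(a,t))\,dt,\qquad G(A)=\nu(A)+\lambda\rho.$$

Let $\underline P_1\leq\underline P_2$, and use subscripts for the associated objects. Since $f_2\leq f_1$, Eq. (19) gives

$$\|z_1-z_2\|_2^2\leq\rho_1-\rho_2=:\Delta.$$

Fix $P\in\mathcal M(\underline P_2)$. Both $z_1$ and $z_2$ lie within distance $\sqrt{\rho_1}$ of $\phi(P)$, and so does every point $z$ on the segment between them. Since $\phi(P)$ takes only the values 0 and 1,

$$0\leq\psi'(z)=6z(1-z)\leq6|z-\phi(P)|.$$

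Integrating along the segment and applying the Cauchy–Schwarz inequality, we find

$$\|\nu_1-\nu_2\|_1\leq6\sqrt{\rho_1}\,\|z_1-z_2\|_2\leq6\sqrt{\rho_1\Delta}.\tag{20}$$

When $\underline P_2$ is a probability measure $P$, we have $\rho_2=0$ and $\nu_2=P$. Hence, for any model, $\|\nu-P\|_1\leq6\rho$ for all $P\in\mathcal M(\underline P)$. It follows that

$$P\leq G\leq P+2\lambda\rho\leq P+4\lambda\delta(\underline P).$$

By Lemma 7, $G^\circ$ defines a rule with loss factor at most $8\lambda=K$. For general $\underline P_1\leq\underline P_2$, Eq. (20) yields

$$G_2(A)-G_1(A)\leq6\sqrt{\rho_1\Delta}-\lambda\Delta\leq\frac{9\rho_1}\lambda\leq\frac{144}K\,\delta(\underline P_1).$$

As $\underline P\leq\underline P_1$ implies $\delta(\underline P_1)\leq\delta(\underline P)$, Lemma 7 shows that the retraction factor is at most $144/K$.

(b) Let $K(R)\leq K$, $\gamma(R)<\infty$ and $n\geq(4C_{1/2}K)^4$. Apply Theorem 2 with $\eta=\frac12$ and $\varepsilon=1/(4K)$. The resulting model satisfies $w(R(\underline P))\leq K\varepsilon=\frac14$ and $r_R(\underline P)\leq\gamma(R)\varepsilon$. Eq. (3) then gives $\gamma(R)\geq1/(16C_{1/2}K)$. □

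For Theorem 6 we need the classical description of the faces of the credal set of a 2-monotone capacity [10, 16]. We include its short proof.

**Lemma 9.** *Let $\underline Q$ be 2-monotone, and let $F$ be a non-empty face of $\mathcal M(\underline Q)$. There is a partition of $\mathcal X$ such that the affine hull of $F$ is defined by fixing $p(S)$ for each block $S$. Moreover, $F$ is a product of polytopes $F_S\subset\mathbb R^S$, each defined by the value of $p(S)$ and by upper bounds on $p(B)$ for $B\subseteq S$.*

*Proof.* Put $U=\overline Q$, so that $\mathcal M(\underline Q)=\{p\in\mathbb R^{\mathcal X}:p(\mathcal X)=1,\ p(A)\leq U(A)\ \forall A\}$. Let $\mathcal L$ consist of the events $A$ with $p(A)=U(A)$ for all $p\in F$. These equations define the affine hull of $F$. By submodularity, $\mathcal L$ is closed under unions and intersections.

Take a maximal chain $\emptyset=A_0\subset\dots\subset A_k=\mathcal X$ in $\mathcal L$, and put $S_j=A_j\setminus A_{j-1}$. Every $A\in\mathcal L$ is a union of these blocks, since otherwise some $A_{j-1}\cup(A\cap A_j)$ would lengthen the chain. This proves the first claim.

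Every $p\in F$ satisfies

$$p(B)\leq U(A_{j-1}\cup B)-U(A_{j-1})\quad(B\subseteq S_j),$$

with equality for $B=S_j$. Conversely, these conditions and submodularity imply

$$p(A)\leq\sum_j\big(U(A\cap A_j)-U(A\cap A_{j-1})\big)=U(A)$$

for every $A$. So a vector satisfying them lies in $\mathcal M(\underline Q)$ and in the affine hull of $F$, and hence in $F$. □

**Proof of Theorem 6.** The partition in Lemma 9 is determined by the affine hull of the face. Consider all pairs $(\underline Q,F)$, where $\underline Q\in\mathcal C$ and $F$ is a non-empty face of $\mathcal M(\underline Q)$ whose blocks all have at least two elements.

Such pairs exist. The vacuous capacity is its own only outer approximation, so it belongs to $\mathcal C$, and the whole simplex has the single block $\mathcal X$. Choose a pair whose partition $\Pi$ has as many blocks as possible.

Let $p^0$ be in the relative interior of $F$, and let $e_a$ denote the unit vectors. For small $t>0$, all the points

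$$p^0+t(e_a-e_{a'}),\qquad a\neq a'\text{ in the same block of }\Pi,\tag{21}$$

belong to $F$, and they span its affine hull. Their lower envelope $\underline P$ has $\delta(\underline P)=2t$.

Put $\underline Q'=R_{\mathcal C}(\underline P)$. Since $\underline Q$ is an outer approximation of $\underline P$ in $\mathcal C$, we have $\mathcal M(\underline Q')\subseteq\mathcal M(\underline Q)$. Hence $F'=F\cap\mathcal M(\underline Q')$ is a face of $\mathcal M(\underline Q')$. It contains the points in Eq. (21), so its partition is again $\Pi$. By Lemma 9, $F'=\prod_{S\in\Pi}F'_S$.

Each facet of $F'_S$ is defined by a bound on $p(B)$ for some $\emptyset\neq B\subsetneq S$. The product of this facet with the other factors is a face of $\mathcal M(\underline Q')$. Its partition is obtained from $\Pi$ by splitting $S$ into $B$ and $S\setminus B$. By the maximality of $\Pi$, one of these two sets is a singleton.

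Therefore, within its affine hull, $F'$ is defined by bounds on individual coordinates. By Eq. (21), these bounds allow each coordinate to range over $[p_a^0-t,\,p_a^0+t]$.

Choose a vector $u$ that has, in each block $S$, exactly $\lfloor|S|/2\rfloor$ entries equal to $1$, equally many equal to $-1$, and any remaining entry equal to $0$. Then $p^0\pm tu\in F'$. Since $\lfloor k/2\rfloor\geq k/3$ for $k\geq2$,

$$\delta(\underline Q')\geq2t\sum_{S\in\Pi}\Big\lfloor\frac{|S|}2\Big\rfloor\geq\frac{2tn}3=\frac n3\,\delta(\underline P).$$

For probability intervals, the best approximation keeps the lower and upper probabilities of the singletons [14, Proposition 5]. Its imprecision on $A$ is thus at most $|A|\,\delta(\underline P)$. The imprecision on $A$ equals that on $A^c$, so it is at most $\lfloor n/2\rfloor\,\delta(\underline P)$. □
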